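# Sharp Lower Bounds on the Kurtosis of Causal Effects and the Skewness of Ratio Effects Are NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginal distributions of two potential outcomes $(Y_1,Y_0)$ give closed-form sharp bounds on the even moments of $Y_1-Y_0$ and, for positive outcomes, on the moments of $Y_1/Y_0$. The known closed-form bounds on skewness and kurtosis are not sharp. This paper shows that three of them cannot be made sharp in polynomial time unless P = NP. For finitely supported marginals with rational data written in binary, it is NP-hard to decide whether the kurtosis of $Y_1-Y_0$ can be at most 3, whether the kurtosis of $Y_1/Y_0$ can be at most 3, and whether the skewness of $Y_1/Y_0$ can be nonpositive. Without any complexity assumption, we construct marginals with $O(n^2)$ atoms for which the variances of $Y_1-Y_0$ compatible with kurtosis at most 3 form at least $2^n$ separate intervals. For the kurtosis of a nondegenerate difference effect, the sharp lower bound can be approximated to relative error $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$. Under the exponential time hypothesis, some power of $1/\varepsilon$ is necessary.

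## 1 Introduction

A randomized experiment identifies the distributions of the potential outcomes (POs) $Y_1$ and $Y_0$, but not their dependence. The shape of the individual causal difference effect (ICDE) $Y_1-Y_0$, or of the individual causal ratio effect (ICRE) $Y_1/Y_0$, can therefore in general only be bounded.

Kawakami and Tian (2026) obtained sharp bounds for the even moments of ICDE and for all moments of ICRE. Their bounds require only the comonotonic and countercomonotonic couplings, so they can be computed by sorting. They also bounded the central moments of ICRE and the skewness and kurtosis of both effects, and noted that these bounds are not sharp. The loss can be large. In their applications, their estimated lower bounds on kurtosis are 0.000, although kurtosis is always at least 1.

One might hope to close this gap with better couplings or with optimal transport. There are only two marginals, both are on the real line, and any single joint expectation can be bounded sharply by a linear program. In this paper, we show that three of the lower bounds are nevertheless NP-hard to compute. Table 1 lists the results.

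**Table 1: Complexity of questions about the effect, given finitely supported rational marginals.**

| Question | Effect | Status | Source |
|---|---|---|---|
| Range of an even moment | ICDE | Closed form | Kawakami and Tian (2026) |
| Range of a raw moment | ICRE | Closed form | Kawakami and Tian (2026) |
| Can skewness be $\le 0$? | ICDE | Linear program | Standard |
| Can skewness be $\le 0$? | ICRE | NP-hard | Theorem 1 |
| Can kurtosis be $\ge 3$? | ICDE | Polynomial time | Theorem 3 |
| Can kurtosis be $\le 3$? | ICDE, ICRE | NP-hard | Theorem 1 |

The contributions are the following:

- We prove NP-hardness of the sharp lower bounds on the kurtosis of ICDE, the kurtosis of ICRE, and the skewness of ICRE.
- We construct marginals for which the joint identified set of the variance and fourth central moment of ICDE has at least $2^n$ vertices, using $O(n^2)$ atoms.
- For the kurtosis of ICDE, we give a valid lower bound within a factor $1-\varepsilon$ of the sharp one. Under the exponential time hypothesis, its polynomial dependence on $1/\varepsilon$ cannot be made subpolynomial.

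## 2 Notation and Background

Throughout, the marginals $F_{Y_0}$ and $F_{Y_1}$ are finitely supported. As inputs to an algorithm, their atoms and probabilities are rational numbers written in binary. Outcomes are strictly positive whenever ICRE is discussed.

**Couplings.** Let $\Pi$ be the polytope of joint distributions with these marginals. Every $\pi\in\Pi$ arises from a structural causal model with a randomized treatment: take the exogenous variable of the outcome to be $(Y_1,Y_0)\sim\pi$. Sharp bounds are therefore minima and maxima over $\Pi$.

**Shape of causal effects.** For the effect under discussion, $\overline\mu^{(j)}$ denotes its $j$-th central moment under $\pi$. The skewness is $\overline\mu^{(3)}/(\overline\mu^{(2)})^{3/2}$ and the kurtosis is $K=\overline\mu^{(4)}/(\overline\mu^{(2)})^2$. We write $K_L$ and $K_U$ for the minimum and maximum of $K$ over $\Pi$. These quantities are well defined under the following condition.

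**Assumption 1 (Nondegeneracy).** The effect has positive variance under every $\pi\in\Pi$.

A constant effect forces the POs to be comonotonic, so Assumption 1 can be checked on that one coupling.

**Subset Sum.** An instance consists of $n\ge2$ nonnegative integers $a_1,\dots,a_n$ and an integer target $T$ with $0\le T\le\sum_i a_i$. It is *solvable* if some subset of the $a_i$ sums to $T$. Deciding this is NP-hard (Karp, 1972). After doubling, we assume that all these numbers are even.

## 3 Hardness of Sharp Bounds

Two benchmarks are natural when interpreting the shape of an effect. Skewness is compared with 0, and kurtosis with the Gaussian value 3. The main result concerns exactly these comparisons.

**Theorem 1.** *Given finitely supported rational marginals satisfying Assumption 1, each of the following is NP-hard to decide:*

*(A). Whether the kurtosis of ICDE is at most 3 for some $\pi\in\Pi$.*

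*(B). Whether the kurtosis of ICRE is at most 3 for some $\pi\in\Pi$.*

*(C). Whether the third central moment of ICRE, equivalently its skewness, is at most 0 for some $\pi\in\Pi$.*

**Corollary 1.** *Suppose P $\ne$ NP. Every valid polynomial-time lower bound on the kurtosis of ICDE, or of ICRE, is at most 3 for some marginals that force kurtosis above 3. Every valid polynomial-time lower bound on the skewness or third central moment of ICRE is at most 0 for some marginals that force positive skewness.*

Indeed, a bound without this failure would decide the corresponding problem in Theorem 1. Thus no efficiently computable formula can make Corollary 5 of Kawakami and Tian (2026) sharp at order three. The same holds for the lower bounds in their Appendix B on kurtosis and on the skewness of ICRE.

The next result needs no complexity assumption.

**Theorem 2.** *For every $n\ge2$, there are rational marginals with $O(n^2)$ atoms, satisfying Assumption 1 for ICDE, with the following properties:*

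*(A). The set $\{\overline\mu^{(2)}(\pi):\pi\in\Pi,\ K(\pi)\le3\}$ has at least $2^n$ connected components.*

*(B). The polygon $\{(\overline\mu^{(2)}(\pi),\overline\mu^{(4)}(\pi)):\pi\in\Pi\}$ has at least $2^n$ vertices.*

Each of these two moments has a range generated by the same two couplings. Generating their joint range can require $2^{\Omega(\sqrt N)}$ couplings for marginals with $N$ atoms, even when the couplings are chosen after seeing the marginals.

**Comparison with existing results.** The closed-form bounds rest on the inequalities of Cambanis et al. (1976) and Tchen (1980). Kawakami and Tian (2025, 2026) and Hashimoto et al. (2026) bound skewness by bounding its numerator and denominator separately. Gao et al. (2025) use optimal transport for objectives that are linear in the coupling.

The hardness results of Kreinovich and Ferson (2006) and Altschuler and Boix-Adserà (2021) use a growing number of marginals. Boushehrian et al. (2026) show that sharp instrumental-variable bounds need exponentially many terms. Pardalos and Vavasis (1991) and Matsui (1996) prove hardness of low-rank nonconvex objectives when the polytope and the coefficients can be designed freely. Here the objective is a fixed statistic and the only input is two distributions on the line. We know of no earlier hardness result for skewness or kurtosis in this setting.

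## 4 Constructing Hard Marginals

The construction places a planar grid on the real line through the map $(i,j)\mapsto i\alpha+j\beta$. Neighboring grid points then differ by $\pm\alpha$ or $\pm\beta$. A few heavy atoms are added so that the linearized statistic is a cost with exactly these four zeros. To first order, the statistic confines the coupling to grid edges. To second order, it poses a concave minimization problem on the grid.

Fix a Subset Sum instance, and put $M=2+\sum_i a_i$ and $B=2^nM$. We write $O^*(x)$ for a quantity bounded in absolute value by $B^{C}x$, where $C$ is an absolute constant. In particular, $C$ does not depend on the small parameter $\eta$ introduced below. All proofs are in Appendix A.

### 4.1 A planar network and its grid drawing

**Lemma 1.** *One can construct in polynomial time a planar network with $O(n)$ vertices and maximum degree four, a distinguished arc with flow denoted by $z$, and an affine function $\Lambda$ of the flow $x$. The capacities, supplies and coefficients of $\Lambda$ are integers of size $O^*(1)$. The function*
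$$J(x)=\Lambda(x)-2z^2$$
*has the following properties:*

*(A). Some feasible flow $x^0$ has $z=0$. The minimum of $J$ over feasible flows is 0 if the instance is solvable, and at least 1 otherwise.*

*(B). Suppose that all $a_i$ and $T$ are zero. Every even $z\in[0,2^{n+1}-2]$ is attained by a feasible flow with $J=0$. For every odd integer $l$, all feasible flows satisfy $J(x)\ge2-2(z-l)^2$.*

This lemma is a tool assembled from earlier ideas. The network is the counting gadget of Disser and Skutella (2019), which simplifies that of Zadeh (1973). Encoding a number problem in two perturbed copies is also their idea. Comparing a linear objective with a parabola follows Pardalos and Vavasis (1991) and Matsui (1996), and identity (4) below is a form of the sawtooth expansion of the square (Yarotsky, 2017).

Call a point of $\mathbb Z^2$ *even* or *odd* according to its coordinate sum. Given $\Gamma\subset\mathbb Z^2$ and masses $b(p)$, a *grid edge* is a pair of points of $\Gamma$ at distance one. A *grid plan* assigns nonnegative masses to grid edges, with total $b(p)$ at each $p\in\Gamma$.

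**Lemma 2.** *One can construct in polynomial time a set $\Gamma$ inside a square of side $n'=O(n)$, and positive integer masses $b(p)=O^*(1)$, such that:*

*(A). Grid plans are in affine bijection with the feasible flows of Lemma 1.*

*(B). The total mass on vertical edges equals a constant minus $2z$.*

*(C). Each arc $\mathsf a$, with capacity $c_{\mathsf a}$, has its own odd point $q_{\mathsf a}$. This point has exactly two neighbors, on opposite sides, and the two edges carry $x_{\mathsf a}$ and $c_{\mathsf a}-x_{\mathsf a}$.*

### 4.2 Linearizing the statistic

We treat two settings together:

- **(D).** $S=Y_1-Y_0$, $k=4$, $v(s)=(s,s^2,s^3,s^4)$, and $\Phi=\overline\mu^{(4)}-3(\overline\mu^{(2)})^2$ for ICDE.
- **(R).** $S=\log Y_1-\log Y_0$, $k=3$, $v(s)=(\exp s,\exp 2s,\exp 3s)$, and $\Phi=\overline\mu^{(3)}$ for ICRE.

In both settings, $\Phi$ is a polynomial in the raw moment vector $m(\pi)=\mathbb E_\pi[v(S)]$, and $\partial\Phi/\partial m_k=1$.

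**Lemma 3.** *In each setting, there are constants $\alpha,\theta_0,c_0,L>0$ and points $r_0,\dots,r_k$, with the vectors $(1,v(r_j))$ linearly independent, for which the following holds. For every $\theta\in(0,\theta_0]$ and $\beta=\alpha+\theta$, there are a vector $m^*$ and an affine function $\ell$, both uniformly bounded in their coefficients, such that:*

*(A). $\Phi(m^*)=0$, and the variance at $m^*$ lies in $[0.6,0.8]$. Also $m^*=\sum_jw_j^*v(r_j)$ with $\sum_jw_j^*=1$ and $w_j^*\ge c_0$.*

*(B). The function $h(s)=\nabla\Phi(m^*)\cdot v(s)-\ell(s)$ vanishes at $\pm\alpha$ and $\pm\beta$, and satisfies*
$$\begin{aligned}
|h'(\xi)-h'(-\xi)|&\ge c_0\theta &&\text{for }\xi\in\{\alpha,\beta\},\\
h(s)&\ge c_0\theta^2&&\text{if }\operatorname{dist}(|s|,[\alpha,\beta])\ge\theta,\\
h(s)&\ge1+\max_j|h(r_j)|&&\text{if }|s|\ge L.
\end{aligned}$$

*(C). Let $Q(u)=\frac12u^\top\nabla^2\Phi(m^*)u$ and $\nu=\frac12\{v(\beta)+v(-\beta)-v(\alpha)-v(-\alpha)\}$. Then $\kappa:=-2Q(\nu)\ge c_0\theta^2$.*

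### 4.3 From flows to potential outcomes

Fix a rational $\theta\le\min\{\theta_0,\alpha/(2n')\}$ with $1/\theta=O(n)$. Then $1/\kappa=O^*(1)$.

**Lemma 4.** *Let $\eta=B^{-C_0}$, where $C_0$ is a sufficiently large absolute integer. In each setting, there are marginals with $O(n^2)$ atoms such that $m(\pi)=m^*+O^*(\eta)$ for all $\pi\in\Pi$, and:*

*(A). Every feasible flow $x$ gives a coupling with $\Phi=\kappa\eta^2\{J(x)-\frac12+O^*(\eta)\}$ and*
$$m(\pi)=m^*-2\eta z\nu+O^*(\eta^2).\tag{1}$$

*(B). For every coupling, there is a feasible flow $x$ with $\Phi\ge\kappa\eta^2\{J(x)-\frac12-O^*(\eta)\}$. If $\Phi\le0$, this flow also satisfies Eq. (1).*

*In setting (D), the marginals are rational and computable in polynomial time. In setting (R), they can be computed to any polynomial number of bits in polynomial time.*

## 5 Approximating the Kurtosis Bounds

We now determine how much improvement remains possible for the kurtosis of ICDE. Let $\overline\Delta=Y_1-Y_0-(\mathbb E[Y_1]-\mathbb E[Y_0])$. Let $\rho_{\min}$ and $\rho_{\max}$ be the smallest nonzero value and the largest value of $\overline\Delta^2$ over all pairs of atoms. For a rational $\delta\in(0,1)$, define
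$$\mathcal T=\{(1+\delta)^i/\rho_{\max}:i=0,1,\dots\}\cap(0,1/\rho_{\min}],\qquad
\widehat A=\max_{t\in\mathcal T}\ \max_{\pi\in\Pi}\ \mathbb E_\pi\big[2t\overline\Delta^2-t^2\overline\Delta^4\big].$$

**Theorem 3.** *Under Assumption 1 for ICDE, the following hold:*

*(A). For any rational $k_0>0$, whether $K_U\ge k_0$ can be decided in polynomial time.*

*(B). $(1-\delta^2)/\widehat A\le K_L\le1/\widehat A$. Computing $\widehat A$ takes $O(1+\delta^{-1}\log(\rho_{\max}/\rho_{\min}))$ transportation problems.*

Taking $\delta$ of order $\sqrt\varepsilon$ gives a valid lower bound within a factor $1-\varepsilon$ of the sharp one. Part (B) applies the usual gridding idea for low-rank objectives (see Mittal and Schulz, 2013). Its dependence on accuracy is optimal up to the exponent.

**Theorem 4.** *Under the exponential time hypothesis, there is a constant $c>0$ such that no algorithm approximates $K_L$ for ICDE to relative error $\varepsilon$ in time $\varepsilon^{-c}\operatorname{poly}(\text{input length})$ on all inputs satisfying Assumption 1.*

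## 6 Conclusion

Sharp bounds on individual moments do not lead to efficiently computable sharp bounds on shape. With two finitely supported scalar marginals, the sharp lower bounds on both kurtoses and on the skewness of ICRE are NP-hard (Theorem 1). The joint range of two moments can have superpolynomially many vertices, although each moment alone has a closed-form range (Theorem 2). For the kurtosis of ICDE, approximation is possible at a cost polynomial in $1/\varepsilon$, and a polynomial cost is necessary under the exponential time hypothesis (Theorems 3 and 4).

The hard marginals have exponentially small probabilities and gaps, so the results concern exact or high-precision computation. We do not prove hardness for empirical distributions with equally weighted observations. We also do not settle the complexity of the sharp lower bound on the variance of ICRE, or of the sharp bounds on the skewness of ICDE. Their linearizations have at most one inflection point on the scale of $S$, so the construction in Lemma 3 does not apply.

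## References

- J. M. Altschuler and E. Boix-Adserà (2021). Hardness results for multimarginal optimal transport problems. *Discrete Optimization* 42.
- T. Biedl and G. Kant (1998). A better heuristic for orthogonal graph drawings. *Computational Geometry* 9.
- A. Boushehrian, M. R. Badri, S. Akbari and N. Kiyavash (2026). Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models. arXiv:2604.12802.
- S. Cambanis, G. Simons and W. Stout (1976). Inequalities for $Ek(X,Y)$ when the marginals are fixed. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 36.
- Y. Disser and M. Skutella (2019). The simplex algorithm is NP-mighty. *ACM Transactions on Algorithms* 15. arXiv:1311.5935.
- Z. Gao, S. Ge and J. Qian (2025). Bridging multiple worlds: multi-marginal optimal transport for causal partial-identification problem. *AISTATS*.
- N. Hashimoto, Y. Kawakami and J. Tian (2026). Identification and bounding of central moments of causal effects using marginal moments information. arXiv:2607.04957.
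- R. Impagliazzo, R. Paturi and F. Zane (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63.
- R. M. Karp (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*.
- Y. Kawakami and J. Tian (2025). Moments of causal effects. *UAI*. arXiv:2505.04971.
- Y. Kawakami and J. Tian (2026). Identification and bounding of joint expectation over potential outcomes. *NeurIPS*. arXiv:2611.07536.
- M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan (1980). The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics* 20.
- V. Kreinovich and S. Ferson (2006). Computing best-possible bounds for the distribution of a sum of several variables is NP-hard. *International Journal of Approximate Reasoning* 41.
- T. Matsui (1996). NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization* 9.
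- S. Mittal and A. S. Schulz (2013). An FPTAS for optimizing a class of low-rank functions over a polytope. *Mathematical Programming* 141.
- P. M. Pardalos and S. A. Vavasis (1991). Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization* 1.
- A. H. Tchen (1980). Inequalities for distributions with given marginals. *Annals of Probability* 8.
- L. G. Valiant (1981). Universality considerations in VLSI circuits. *IEEE Transactions on Computers* C-30.
- D. Yarotsky (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.
- N. Zadeh (1973). A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming* 5.

## Appendix A: Proofs

We use the standard fact that flow polytopes and bipartite transportation polytopes with integer data have integer vertices.

### Proof of Lemma 1

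**One copy.** Let $d_1,\dots,d_n$ be positive even integers, put $C_i=d_1+\dots+d_i$, and suppose that $d_i\ge C_{i-1}$ for $i\ge2$. Level 1 is an arc $\mathsf s_1\to\mathsf t_1$ of capacity $C_1$. Level $i\ge2$ adds two vertices $\mathsf s_i,\mathsf t_i$ and four arcs
$$\mathsf s_i\to\mathsf s_{i-1},\qquad\mathsf s_i\to\mathsf t_{i-1},\qquad\mathsf s_{i-1}\to\mathsf t_i,\qquad\mathsf t_{i-1}\to\mathsf t_i,$$
each of capacity $C_i/2$. These arcs form a 4-cycle, and the earlier levels can be drawn inside it in place of the diagonal $\mathsf s_{i-1}\mathsf t_{i-1}$. By induction, the graph is planar with $\mathsf s_n,\mathsf t_n$ on the outer face.

Consider a flow from $\mathsf s_n$ to $\mathsf t_n$. Let $z_i$ be the total flow leaving $\mathsf s_i$ on the arcs of level $i$. Let $g_1,g_2$ be the flows on $\mathsf s_{i-1}\to\mathsf t_i$ and $\mathsf s_i\to\mathsf t_{i-1}$. By conservation, the other two arcs of level $i$ carry $z_{i-1}+g_1$ and $z_{i-1}+g_2$. Thus $z_i=z_{i-1}+g_1+g_2$ with $0\le g_1,g_2\le C_i/2-z_{i-1}$. The attainable vectors $(z_1,\dots,z_n)$ are therefore exactly those with
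$$0\le z_1\le C_1,\qquad z_{i-1}\le z_i\le C_i-z_{i-1}\quad(i\ge2).\tag{2}$$

Define
$$J_d=z_n(C_n-z_n)-\sum_{i=2}^nd_iz_{i-1}.\tag{3}$$
Summing the identities
$$z_i(C_i-z_i)=z_{i-1}(C_{i-1}-z_{i-1})+d_iz_{i-1}+(z_i-z_{i-1})(C_i-z_i-z_{i-1})$$
gives
$$J_d=z_1(C_1-z_1)+\sum_{i=2}^n(z_i-z_{i-1})(C_i-z_i-z_{i-1}).\tag{4}$$
By Eq. (2), $J_d\ge0$. Equality holds exactly when $z_1\in\{0,C_1\}$ and $z_i\in\{z_{i-1},C_i-z_{i-1}\}$ for all $i\ge2$. Both choices of $z_i$ are feasible, since $z_{i-1}\le C_{i-1}\le C_i/2$.

Let $\Sigma_i$ be the set of subset sums of $d_1,\dots,d_i$. Since $\Sigma_{i-1}=C_{i-1}-\Sigma_{i-1}$, we have $\Sigma_i=\Sigma_{i-1}\cup(C_i-\Sigma_{i-1})$. Hence a value of $z_n$ is compatible with $J_d=0$ if and only if it lies in $\Sigma_n$.

**Two copies.** Use the sequences $d_i=M2^{i-1}$ and $d_i'=d_i+a_i$. Both satisfy the growth condition because $M>\sum_ia_i$. Join the copies by arcs $\mathsf t_n\to\mathsf s_n'$ and $\mathsf t_n'\to\mathsf s_n$ of capacity $C_n$. The first is the distinguished arc. Put supply $T$ at $\mathsf s'_n$ and demand $T$ at $\mathsf t'_n$. The resulting network is planar with maximum degree four, and $z_n=z$, $z_n'=z+T$.

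Set $J=J_d+J_{d'}$. By Eq. (3), it has the form $\Lambda(x)-2z^2$. For $x^0$, take $z_n'=T$ and all other $z_i,z_i'$ equal to zero.

**(A).** The value $J=0$ is attainable exactly when
$$\sum_{i\in I}d_i+T=\sum_{i\in I'}(d_i+a_i)$$
for some index sets $I,I'$. Reducing modulo $M$ gives $T=\sum_{i\in I'}a_i$, since both sides of this last equation lie in $[0,M)$. Conversely, a solution $I'$ of Subset Sum works with $I=I'$. The function $J$ is concave, so it is minimized at an integer flow. Its minimum is therefore a nonnegative integer.

**(B).** Here $d_i=d_i'=2^i$, and $\Sigma_n$ consists of the even integers in $[0,2^{n+1}-2]$. This gives the first claim. For odd $l$, the function $J(x)+2(z-l)^2-2$ is affine in $x$. On an integer flow with $z\ne l$, it is nonnegative because $J\ge0$. On an integer flow with $z=l$, both $J_d$ and $J_{d'}$ are positive integers, so it is again nonnegative. It is therefore nonnegative on the whole flow polytope. ∎

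### Proof of Lemma 2

A planar graph with $O(n)$ vertices and maximum degree four has a polynomial-time computable drawing in an $O(n)\times O(n)$ grid, in which vertices are grid points and edges are internally disjoint grid paths (Valiant, 1981; Biedl and Kant, 1998). Scale such a drawing by 12. Each path now consists of straight runs of 12 unit steps, and all network vertices are even points.

Rotate and translate so that the first run of the distinguished arc goes from $(0,0)$ to $(12,0)$. In this run, replace $(4,0),(5,0)$ by $(3,1),(4,1),(5,1),(6,1)$. Let $\Gamma$ be the set of lattice points on all the paths. Every path has even length, and two points of $\Gamma$ are adjacent only when they are consecutive on a path.

Give mass $c_{\mathsf a}$ to each interior point of the path of arc $\mathsf a$. Give each network vertex its net supply plus the total capacity of its incoming arcs. These masses are positive: every vertex has an incoming arc, and the only demand is $T<C_n'$, at $\mathsf t_n'$.

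In a grid plan, the edges along the path of $\mathsf a$ must carry
$$x_{\mathsf a},\ c_{\mathsf a}-x_{\mathsf a},\ \dots,\ x_{\mathsf a},\ c_{\mathsf a}-x_{\mathsf a}$$
for some $x_{\mathsf a}\in[0,c_{\mathsf a}]$. The constraint at a network vertex is then flow conservation. This proves (A).

Each vertical run has even length, so its total mass is constant. The only other vertical edges are steps 4 and 8 of the distinguished path, and each carries $C_n-z$. This proves (B). For (C), take the first interior point of each path. ∎

### Proof of Lemma 3

In each setting, we construct $m^*$ and $h$ continuously in $\theta$, including at $\theta=0$, with
$$h(s)=(s^2-\alpha^2)(s^2-\beta^2)\,G(s).\tag{5}$$
The function $G$ will be positive and jointly continuous in $(s,\theta)$. Also, $h(s)\to\infty$ as $|s|\to\infty$, uniformly for small $\theta$.

These facts imply (B). Uniform growth gives $L$, and $G$ is bounded below on $[-L,L]$. The polynomial factor in Eq. (5) is at least $2\alpha^2\theta^2$ when $\operatorname{dist}(|s|,[\alpha,\beta])\ge\theta$. For $\xi\in\{\alpha,\beta\}$, the numbers $h'(\xi)$ and $h'(-\xi)$ have opposite signs and magnitudes $2\xi(\beta^2-\alpha^2)G(\pm\xi)$.

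The vectors $(1,v(r_j))$ will form a Vandermonde matrix. By continuity, it then suffices to check the weights and variance in (A) at $\theta=0$.

**Setting (D).** Take
$$\alpha=\tfrac32,\qquad\sigma^2=(\alpha^2+\beta^2)/6,\qquad m^*=(0,\sigma^2,0,3\sigma^4).$$
Then $\Phi(m^*)=0$ and $\nabla\Phi(m^*)=(0,-6\sigma^2,0,1)$. With $\ell=-\alpha^2\beta^2$, Eq. (5) holds with $G=1$.

At $\theta=0$, we have $\sigma^2=3/4$. The points $r_j=-2,-1,0,1,2$ with weights $(5,28,62,28,5)/128$ have moment vector $m^*$. Finally, $\nu=(0,\beta^2-\alpha^2,0,\beta^4-\alpha^4)$, so $Q(\nu)=-3(\beta^2-\alpha^2)^2$.

**Setting (R).** Here $\Phi=m_3-3m_1m_2+2m_1^3$. Take $\alpha=\log4$, write $R=\exp s$, and let
$$h(s)=R^3-h_1R^2+h_2R-h_3s-h_4$$
vanish at $\pm\alpha,\pm\beta$, with double zeros when $\theta=0$.

A nonzero combination of $1,s,R,R^2$ has at most three zeros counted with multiplicity. Indeed, either it is affine or its second derivative has at most one zero. Thus the coefficients $h_1,\dots,h_4$ exist and are unique. They are continuous in $\theta$, because the interpolation conditions can be written as a nonsingular linear system of divided differences.

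The function $h''=R(9R^2-4h_1R+h_2)$ has at most two zeros, so $h$ has at most four, again counted with multiplicity. Hence Eq. (5) holds with $G$ nowhere zero. The function $G$ is a fourth divided difference of $h$, so it is jointly continuous. It is positive because $h(s)\to\infty$ as $s\to+\infty$.

At $\theta=0$, we have $h'(s)=3(R-\frac14)(R-4)(R-R_0)$ for some $R_0$. The equality $h(-\alpha)=h(\alpha)$ gives
$$R_0=\frac{\int_{1/4}^4(R-\frac14)(4-R)\,dR}{\int_{1/4}^4(R-\frac14)(4-R)\,dR/R}=\frac{1125/128}{255/32-4\log2}=1.691\ldots$$
Comparing coefficients gives
$$h_1/3=(17/4+R_0)/2,\qquad h_2/3=1+17R_0/4,\qquad h_3=3R_0.$$
In particular $h_3>0$, which gives uniform growth as $s\to-\infty$ for small $\theta$.

For general $\theta$, set
$$m_1^*=h_1/3,\qquad\sigma^2=(m_1^*)^2-h_2/3,\qquad m_2^*=(m_1^*)^2+\sigma^2,$$
and choose $m_3^*$ so that $\Phi(m^*)=0$. Then $\nabla\Phi(m^*)=(h_2,-h_1,1)$, so we may take $\ell(s)=h_3s+h_4$.

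At $\theta=0$, the mean is $\bar m=2.970\ldots$ and $\sigma^2=0.636\ldots\in(\frac14,1)$. Therefore $m^*$ is the moment vector of a symmetric distribution with positive weights on $\bar m\pm\frac12$ and $\bar m\pm1$. Let the $r_j$ be the logarithms of these four points.

Finally, $\nu_1=\cosh\beta-\cosh\alpha\ge\theta\sinh\alpha$ and $\nu_2=2\nu_1(\cosh\alpha+\cosh\beta)$. Thus
$$Q(\nu)=-3\nu_1\nu_2+6m_1^*\nu_1^2=-6\nu_1^2(\cosh\alpha+\cosh\beta-m_1^*).$$
At $\theta=0$, the last factor is $17/4-\bar m>1$. This proves (C) for small $\theta$. ∎

### Proof of Lemma 4

In setting (R), all positions below are logarithms of outcomes. Atoms are treated as labeled; a coincidence of positions would not change the attainable moments.

**Step 1: the marginals.** Put $y(i,j)=i\alpha+j\beta$. The even and odd points of $\Gamma$ have the same total mass $W=O^*(1)$, since a grid plan exists. Choose
$$y^*=\min_{p\in\Gamma}y(p)-L-\max_j|r_j|.$$
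The marginals are as follows:

- $Y_0$ has mass $\eta b(p)$ at $y(p)$ for each even $p\in\Gamma$, and mass $1-\eta W$ at $y^*$.
- $Y_1$ has mass $\eta b(q)$ at $y(q)+\eta\delta(q)$ for each odd $q\in\Gamma$, and mass $w_j$ at $y^*+r_j$ for $j=0,\dots,k$.

We call $y^*$ and the $y^*+r_j$ *anchors*. The weights $w_j$ are chosen in Step 2.

To define the shifts, let $\lambda_{\mathsf a}$ be the coefficient of $x_{\mathsf a}$ in $\Lambda$. By Lemma 2(C), the differences $y(q_{\mathsf a})-y(p)$ along the two edges at $q_{\mathsf a}$ are $\xi_{\mathsf a}$ and $-\xi_{\mathsf a}$. Here $\xi_{\mathsf a}\in\{\pm\alpha,\pm\beta\}$ belongs to the edge carrying $x_{\mathsf a}$. Set
$$\delta(q_{\mathsf a})=\frac{\kappa\lambda_{\mathsf a}}{h'(\xi_{\mathsf a})-h'(-\xi_{\mathsf a})},$$
and $\delta=0$ elsewhere. By Lemma 3(B), $\delta=O^*(1)$.

All positions are $O(n)$ in absolute value. Hence $v$, $h$ and their first two derivatives are $O^*(1)$ at all relevant differences, in both settings.

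**Step 2: the couplings.** Let $E$ be the set of pairs consisting of a $Y_0$-atom and a $Y_1$-atom, excluding pairs of two anchors. Let $P$ be the polytope of nonnegative vectors $f$ on $E$ with total $b(p)$ at each $p\in\Gamma$. Its constraint matrix is a submatrix of a bipartite incidence matrix, so its vertices are integral. Every $f\in P$ has total mass at most $2W$.

Suppose that $\sum_jw_j=1-\eta W$ and $w_j\ge\eta W$. Then couplings correspond bijectively to $f\in P$. The coupling $\pi_f$ puts mass $\eta f(e)$ on $e\in E$, and it pairs the remaining mass of each $y^*+r_j$ with $y^*$.

For $e\in E$, let $s_e$ be the difference of positions before shifting, and let $\delta_e$ be the shift coefficient of its $Y_1$-atom. Put
$$u_\eta(e)=\begin{cases}v(s_e)-v(r_j)&\text{if $e$ ends at }y^*+r_j,\\ v(s_e+\eta\delta_e)&\text{otherwise.}\end{cases}$$
Then
$$m(\pi_f)=\sum_jw_jv(r_j)+\eta\sum_ef(e)u_\eta(e).\tag{6}$$

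Let $f^0$ be the grid plan of $x^0$, and put $\tau=\kappa\{\Lambda(x^0)-\frac12\}$. Define the $w_j$ by the linear equations
$$\sum_jw_j=1-\eta W,\qquad m(\pi_{f^0})=m^*+(0,\dots,0,\eta^2\tau).$$
By Lemma 3(A), $w_j=w_j^*+O^*(\eta)$, so $w_j\ge\eta W$ for large $C_0$. Writing $U(f)=\sum_e(f-f^0)(e)\,u_0(e)$, we obtain
$$m(\pi_f)=m^*+\eta U(f)+O^*(\eta^2).\tag{7}$$

**Step 3: the first-order cost.** Put $\tilde h(e)=h(s_e)-h(r_j)$ if $e$ ends at $y^*+r_j$, and $\tilde h(e)=h(s_e)$ otherwise. On grid edges, $s_e\in\{\pm\alpha,\pm\beta\}$, so $\tilde h(e)=0$. We claim that $\tilde h(e)\ge\gamma:=\min\{1,c_0\theta^2\}$ on all other pairs.

If $e$ contains an anchor, then $|s_e|\ge L$, and Lemma 3(B) applies. Otherwise, $e$ joins an even point $p$ to a nonadjacent odd point $q$. Write $q-p=(i,j)$. Then
$$s_e=(i+j)\alpha+j\theta,\qquad|j|\theta\le\alpha/2,$$
and $i+j$ is odd. There are three cases:

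- If $i+j=1$, then $|s_e|=\alpha+j\theta$ with $j\notin\{0,1\}$.
- If $i+j=-1$, then $|s_e|=\alpha-j\theta$ with $j\notin\{0,-1\}$.
- If $|i+j|\ge3$, then $|s_e|\ge5\alpha/2\ge\beta+\theta$.

In each case $\operatorname{dist}(|s_e|,[\alpha,\beta])\ge\theta$, which proves the claim.

**Step 4: the expansion.** The expectation of $\ell(S)$ is fixed by the marginals. Therefore
$$\begin{aligned}
\nabla\Phi(m^*)\cdot\{m(\pi_f)-m(\pi_{f^0})\}&=\mathbb E_{\pi_f}[h(S)]-\mathbb E_{\pi_{f^0}}[h(S)]\\
&=\eta\sum_ef(e)\tilde h(e)+\eta^2\sum_e(f-f^0)(e)h'(s_e)\delta_e+O^*(\eta^3).
\end{aligned}$$
Also, $\nabla\Phi(m^*)\cdot\{m(\pi_{f^0})-m^*\}=\eta^2\tau$. Expanding $\Phi$ at $m^*$ and using Eq. (7) gives, uniformly on $P$,
$$\Phi(m(\pi_f))=\eta\sum_ef(e)\tilde h(e)+\eta^2\Psi(f)+O^*(\eta^3),\tag{8}$$
where
$$\Psi(f)=\tau+\sum_e(f-f^0)(e)h'(s_e)\delta_e+Q(U(f)).$$
Both $\Psi$ and $U$ are Lipschitz on $P$ with constant $O^*(1)$.

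**Step 5: grid plans.** Let $f$ be the grid plan of a flow $x$. Orient each grid edge from its even end to its odd end, and let $f_{\rm E},f_{\rm W},f_{\rm N},f_{\rm S}$ be the total masses in the four directions. Their sum is $W$. The differences $f_{\rm E}-f_{\rm W}$ and $f_{\rm N}-f_{\rm S}$ are the two coordinates of
$$\sum_{q\text{ odd}}b(q)q-\sum_{p\text{ even}}b(p)p,$$
so they are constant. Consequently, $\sum_ef(e)v(s_e)$ equals a constant plus $(f_{\rm N}+f_{\rm S})\nu$.

Lemma 2(B) now gives $U(f)=-2z\nu$, and hence $Q(U(f))=-2\kappa z^2$. By the choice of shifts, the middle term of $\Psi$ is $\kappa\{\Lambda(x)-\Lambda(x^0)\}$. Thus
$$\Psi(f)=\kappa\{J(x)-\tfrac12\}.$$
Together with Eqs. (7) and (8), this proves (A).

**Step 6: arbitrary couplings.** Let $\omega$ be the mass that $f\in P$ places outside the grid edges. Each vertex of $P$ is either a grid plan or has off-grid mass at least 1. Writing $f$ as a convex combination of vertices gives
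$$f=(1-\zeta)f'+\zeta f'',\qquad0\le\zeta\le\omega,$$
where $f'$ is a grid plan and $f''\in P$. If $\zeta=1$, take $f'=f^0$. In particular, $\|f-f'\|_1\le4W\omega$.

Let $x$ be the flow of $f'$. Steps 3 to 5 give
$$\Phi(m(\pi_f))\ge\eta\omega\{\gamma-O^*(\eta)\}+\kappa\eta^2\{J(x)-\tfrac12\}-O^*(\eta^3).$$
Since $1/\gamma=O^*(1)$, the first brace is at least $\gamma/2$ for large $C_0$. This proves the inequality in (B). If $\Phi\le0$, then $J\ge0$ forces $\omega=O^*(\eta)$. Hence $U(f)=-2z\nu+O^*(\eta)$, and Eq. (1) follows from Eq. (7).

**Step 7: computation.** The construction uses arithmetic and linear systems of fixed size. In setting (R), it also uses logarithms of constants and exponentials of numbers of size $O(n)$. All divisors are at least $B^{-O(1)}$ in absolute value. In setting (D), every number is rational with polynomially many bits. This gives the stated computability. ∎

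### Proof of Theorem 1

By Lemmas 1(A) and 4, for large $C_0$,
$$\min_{\pi\in\Pi}\Phi\ \begin{cases}\le-\kappa\eta^2/4&\text{if the instance is solvable,}\\ \ge\kappa\eta^2/4&\text{otherwise.}\end{cases}\tag{9}$$
By Lemmas 3(A) and 4, the variance of the effect lies in $[\frac12,1]$ under every coupling. Thus Assumption 1 holds.

**(A).** In setting (D), $K-3=\Phi/(\overline\mu^{(2)})^2$. Hence $K_L\le3-\kappa\eta^2/4$ for solvable instances, and $K_L\ge3+\kappa\eta^2/4$ otherwise.

**(B).** Add a large integer $H$ to both outcomes in the marginals from (A). For every pair of atoms,
$$H\left(\frac{H+Y_1}{H+Y_0}-1\right)=Y_1-Y_0+O^*(1/H).$$
Kurtosis is invariant under nonconstant affine maps, and the variance of $Y_1-Y_0$ is at least $\frac12$. Thus the new ICRE has positive variance, and its kurtosis differs from that of $Y_1-Y_0$ by $O^*(1/H)$ under every coupling. Taking $H$ to be a sufficiently large fixed power of $B$ preserves the gap around 3.

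**(C).** Use setting (R), and round the outcomes and the weights $w_j$ to rationals, keeping $\sum_jw_j$ fixed. All outcomes lie between $B^{-O(1)}$ and $B^{O(1)}$. For fine enough rounding, the couplings are still indexed by the same polytope $P$. By Eq. (6), rounding errors of size $\varepsilon$ change the moments, and hence $\Phi$, by $O^*(\varepsilon)$ uniformly on $P$. Thus $O(\log B)$ bits preserve both the gap in Eq. (9) and Assumption 1. ∎

### Proof of Theorem 2

Use setting (D) with all $a_i$ and $T$ equal to zero. The mean of ICDE is fixed by the marginals and equals $m_1^*=0$, so the variance equals $m_2(\pi)$. For real $l$, put
$$V_l=m_2^*-2\eta\nu_2l,\qquad\nu_2=\beta^2-\alpha^2\ge\theta.$$

**(A).** By Lemmas 1(B) and 4(A), each of the $2^n$ even integers $l\in[0,2^{n+1}-2]$ gives a coupling with $K<3$ and variance $V_l+O^*(\eta^2)$.

Suppose that, for some odd $l$, a coupling has $K\le3$ and variance exactly $V_l$. Lemma 4(B) gives a flow with
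$$J(x)\le\tfrac12+O^*(\eta),\qquad z=l+O^*(\eta).$$
This contradicts $J(x)\ge2-2(z-l)^2$. Hence every odd $l$ gives an excluded variance. The spacing $2\eta\nu_2$ exceeds the errors $O^*(\eta^2)$, so the $2^n$ attained variances lie in different components.

**(B).** The set in question is a linear image of $\Pi$, so it is a polygon. Let $\varphi(V)$ be its lower boundary. The set in (A) is $\{V:\varphi(V)-3V^2\le0\}$. Between the first coordinates of consecutive vertices, $\varphi(V)-3V^2$ is concave. It therefore cannot be nonpositive at a point there and positive on both sides of that point. Each component must contain the first coordinate of a vertex, so there are at least $2^n$ vertices. ∎

### Proof of Theorem 3

For ICDE, both $\overline\mu^{(2)}$ and $\overline\mu^{(4)}$ are linear in $\pi$.

**(A).** We have $K_U\ge k_0$ if and only if
$$\max_{\pi\in\Pi}\{\overline\mu^{(4)}-k_0(\overline\mu^{(2)})^2\}\ge0.$$
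This maximizes a rational concave quadratic over a rational polytope. Such problems can be solved exactly in polynomial time (Kozlov et al., 1980).

**(B).** For a coupling $\pi$, put $t_\pi=\overline\mu^{(2)}/\overline\mu^{(4)}$. Then
$$\mathbb E_\pi\big[2t\overline\Delta^2-t^2\overline\Delta^4\big]=\frac{1-(1-t/t_\pi)^2}{K(\pi)}.$$
This gives $\widehat A\le1/K_L$.

Now let $\pi$ attain $K_L$. The number $1/t_\pi$ is a weighted average of nonzero values of $\overline\Delta^2$, so $t_\pi\in[1/\rho_{\max},1/\rho_{\min}]$. The largest $t\in\mathcal T$ with $t\le t_\pi$ satisfies $t/t_\pi\ge1/(1+\delta)\ge1-\delta$. Therefore $\widehat A\ge(1-\delta^2)/K_L$. Each $t\in\mathcal T$ requires one transportation problem, and $|\mathcal T|=O(1+\delta^{-1}\log(\rho_{\max}/\rho_{\min}))$. ∎

### Proof of Theorem 4

Under the exponential time hypothesis, there is $c_1>0$ such that 3-SAT with $N$ clauses cannot be decided in time $2^{c_1N}\operatorname{poly}(N)$ (Impagliazzo et al., 2001). The standard reduction to Subset Sum produces $O(N)$ integers with $O(N)$ bits each. Hence $B=2^{O(N)}$.

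In the proof of Theorem 1(A), the value $K_L$ is bounded by an absolute constant and differs from 3 by at least $\kappa\eta^2/4=B^{-O(1)}$. Thus an approximation with relative error $\varepsilon=2^{-c_2N}$ decides satisfiability, for a suitable absolute constant $c_2$. An algorithm with running time $\varepsilon^{-c}\operatorname{poly}(\text{input length})$ and $c<c_1/c_2$ would contradict the hypothesis. ∎
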